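# The Optimal Spectral Error for Partitioning the Generators of a Random Circulant Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Gavva and Zhang showed that $k$ generators of a circulant graph can be split in two with spectral error $O(1/\sqrt k)$ when they form an arithmetic progression, and that this fails for certain very lacunary sets. We ask what happens for a typical set.

Let the generators be $\pm S$, where $S$ is a uniformly random $k$-subset of $\{1,\dots,N\}$, and let the graph have $n>2N$ vertices. If $k\to\infty$ and $N/k\to\infty$, we prove that the best partition of the generators has error $(1+o(1))\Psi(\log(N/k)/k)$ with high probability. The function $\Psi$ is explicit, and $\Psi(u)\sim\sqrt u$ as $u\to0$. For each fixed $\epsilon>0$, a randomized algorithm comes within a factor $1+\epsilon$ of this error using $\mathrm{poly}(k)$ real-number operations.

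The main tool is a small-ball inequality for bounded random vectors that assumes only bounds on second moments. It shows that $k$ independent vectors in $[-1,1]^m$ with second-moment matrix $\sigma^2\mathrm{Id}$ have discrepancy $(\sigma+o(1))\sqrt{2k\log(m/k)}$ with high probability, for fixed $\sigma>0$ and $\log m\ll k\ll m$. We also give applications to sparse Littlewood polynomials and to lower bounds for circulant sparsifiers.

## 1 Introduction

The solution of the Kadison–Singer problem allows one to halve any graph whose edges have small effective resistance.

**Theorem 1.1 ([MSS15, Sri13]).** *If every edge of a graph $G$ has effective resistance at most $\alpha$, then its edges can be divided between two subgraphs $G_+,G_-$ whose Laplacians satisfy*
$$-\eta L_G\preceq L_{G_+}-L_{G_-}\preceq \eta L_G \tag{1}$$
*with $\eta=O(\sqrt\alpha)$.*

Such a partition can now be found in polynomial time [EJ26, Kat26a, JSS26], but it need not respect the symmetries of $G$. Gavva and Zhang [GZ25] studied partitions of a circulant graph into two circulant graphs, which amounts to partitioning its generators. For $k$ generators in arithmetic progression they achieved $\eta=O(1/\sqrt k)$. They also proved that $\eta=\Omega(\sqrt{\log k/k})$ is unavoidable in a large cyclic group when each generator exceeds $4\log k$ times the sum of its predecessors.

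Both families are highly atypical, and the second needs a group whose order is superexponential in $k$. This leaves a basic question. *How well can the generators of a typical circulant graph be partitioned?* More generally, what remains of the theorem for progressions after the progression is randomly thinned?

### 1.1 Our Results

For $S\subseteq[N]=\{1,\dots,N\}$ and $n>2N$, let $G_S$ be the circulant graph on $\mathbb Z_n$ with generators $\pm S$. A signing $x\in\{\pm1\}^S$ splits $G_S$ into two circulant graphs. Let $\mathrm{err}(S,x)$ be the least $\eta$ for which they satisfy (1), and put $\mathrm{err}(S)=\min_x\mathrm{err}(S,x)$.

Write $I_0(t)=\frac1{2\pi}\int_0^{2\pi}e^{t\cos\varphi}d\varphi$ and define
$$\mathcal I(\eta)=\sup_{t\ge0}\Big\{t\eta-\tfrac12\log I_0((1-\eta)t)-\tfrac12\log I_0((1+\eta)t)\Big\}.$$
This is an increasing bijection from $[0,1)$ to $[0,\infty)$, with $\mathcal I(\eta)\sim\eta^2$ as $\eta\to0$ (Lemma 2.3). Let $\Psi$ be its inverse.

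**Theorem 1.2.** *Let $k\to\infty$, let $n>2N$, and let $S$ be a uniformly random $k$-subset of $[N]$.*

1. *If $N/k\to\infty$, then with high probability*
$$\mathrm{err}(S)=(1+o(1))\,\Psi\!\left(\frac{\log(N/k)}{k}\right).$$
*When also $\log N=o(k)$, this equals $(1+o(1))\sqrt{\log(N/k)/k}$.*
2. *If $N/k\to\infty$, then for each fixed $\epsilon>0$ a randomized algorithm finds, with high probability, signs with $\mathrm{err}(S,x)\le(1+\epsilon)\mathrm{err}(S)$. It uses $k^{O_\epsilon(1)}$ real-number operations.*
3. *If $N=O(k)$, then $\mathrm{err}(S)=\Theta(1/\sqrt k)$ with high probability.*

The choice $N=\lfloor(n-1)/2\rfloor$ gives a random circulant graph of degree $2k$. When $\log N=o(k)$, all edges have effective resistance $O(1/k)$ with high probability. In that range, a partition of the generators matches Theorem 1.1 exactly when $k=\Omega(N)$. In particular, the loss of $\sqrt{\log k}$ found in [GZ25] already occurs for almost all circulant graphs with $k=n^{0.99}$. We do not determine the leading constant in part 3.

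The main lower-bound argument needs no group structure. It shows that orthogonality of the coordinates determines the discrepancy of a tall random matrix to first order.

**Theorem 1.3.** *Fix $\sigma\in(0,1]$, and suppose $\log m=o(k)$ and $k=o(m)$. Let $X_1,\dots,X_k$ be independent random vectors in $[-1,1]^m$ with $\mathbb E X_iX_i^\top=\sigma^2\mathrm{Id}$. With high probability,*
$$\min_{x\in\{\pm1\}^k}\Big\|\sum_i x_iX_i\Big\|_\infty=(\sigma+o(1))\sqrt{2k\log(m/k)}.$$

For example, this applies to columns sampled independently from any Hadamard matrix, although each such column carries only $\log_2m$ random bits.

We give two further applications. The first shows that polynomials of Rudin–Shapiro type do not survive random thinning of their support.

**Theorem 1.4.** *If $\log N=o(k)$ and $k=o(N)$, then a uniformly random $k$-subset $S\subseteq[N]$ satisfies, with high probability,*
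$$\min_{x\in\{\pm1\}^S}\ \max_{|z|=1}\Big|\sum_{s\in S}x_sz^s\Big|=(1+o(1))\sqrt{k\log(N/k)}.$$

**Theorem 1.5.** *There is an absolute constant $c_1>0$ such that the following hold whenever $1/(c_1\sqrt n)\le\epsilon\le c_1$.*

1. *Any encoding of circulant graphs on $\mathbb Z_n$ from which the Laplacian eigenvalue of each character can be recovered within a factor $1\pm\epsilon$ uses $\Omega(\epsilon^{-2}\log^2(\epsilon^2n))$ bits in the worst case.*
2. *For some circulant graph $G$ on $\mathbb Z_n$, every nonnegatively weighted circulant graph $H$ with $(1-\epsilon)L_G\preceq L_H\preceq(1+\epsilon)L_G$ has $\Omega(\epsilon^{-2}\log(\epsilon^2n))$ generators. The generators of $H$ need not be generators of $G$.*

### 1.2 Our Approaches

**Algorithm.** We reduce (1) to $O(N)$ linear constraints, of which $O(\sqrt k)$ need extra accuracy. As in [Spe85, GZ25], we use Bernstein's inequality for this reduction, and as in [GZ25] we treat low frequencies separately. We then walk in the cube, guided by an exponential potential with a quadratic correction. This method comes from [LM15, LRR17, BLV22], and we tune it to keep the leading constant. When $N$ exceeds a large power of $k$, random signs suffice.

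**Lower bound.** We must show that a fixed signing succeeds with probability much less than $2^{-k}$. The eigenvalues are strongly dependent, so we cannot multiply their tail probabilities.

Instead we condition on success and reveal the generators one at a time. If success is not extremely rare, the chain rule for relative entropy shows that most generators have a moderate conditional density. From those generators we build a stopped Riesz product, which is a weight on the frequencies that correlates strongly with the signed sum.

The remaining generators are the main difficulty. When $N$ is polynomial in $k$, about $\sqrt{k\log k}$ arbitrary bounded vectors could cancel the whole correlation. We show that the correlation of our weight with any fixed bounded vector has a very light tail. Cancellation would therefore cost more entropy than the conditioning provides.

Riesz products are the classical tool for lacunary series [Sid27]. Conditioning followed by the chain rule is Marton's method [Mar96], and the resulting process resembles the smoothed adversaries of [HRS21]. We also use a size-biased change of measure of the kind familiar from branching processes [LPP95]. For $k=O(\log N)$ we give a separate, simpler argument based on equidistribution.

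### 1.3 Related Works

**Higher-rank partitions and Cayley sparsifiers.** The Laplacian of one generator has large rank. Kathuria's higher-rank Kadison–Singer theorem [Kat26b] loses the square root of the logarithm of the rank, which gives error $O(\sqrt{\log n/k})$ here when $\log N=o(k)$. Basu, Kothari, Meka and Tudose [BKMT26] proved that abelian Cayley graphs on $n$ vertices have Cayley sparsifiers with $O(\epsilon^{-2}\log n)$ generators. They record a lower bound of $c(\epsilon)\log n$. Theorem 1.5 shows that, for cyclic groups, their upper bound is optimal jointly in $\epsilon$ and $n$ when $n^{-0.49}\le\epsilon\le c_1$.

**Discrepancy of random matrices.** Spencer's theorem [Spe85] gives the upper bound of Theorem 1.3 up to a constant factor. Lower bounds are well understood when the entries are independent; see [LPRT05, APZ19]. For samples from bounded orthonormal systems, the quotient estimates of Brugiapaglia and Adcock [BA18] use the least singular value, which certifies discrepancy of order $\sqrt k$.

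For Walsh matrices the problem is essentially that of the covering radius of a random linear code. Cohen [Coh83] and Blinovskii [Bli87] showed that linear codes meet the sphere-covering bound; see [Baz18] for codes of polynomial size. Those arguments enlarge a subgroup one dimension at a time, a structure that Theorem 1.3 does not assume.

**Trigonometric polynomials.** On the full support $[N]$, random signs give a maximum of $(1+o(1))\sqrt{N\log N}$ [SZ54, Hal73], whereas the best signs give $O(\sqrt N)$ [Sha52, Rud59]. Theorem 1.4 concerns the best signs on a random support.

**Organization of the paper.** Section 2 collects the tools. Sections 3 and 4 prove the upper and lower bounds in Theorem 1.2. Section 5 proves Theorems 1.3–1.5. The appendix contains two routine proofs.

## 2 Preliminaries

Logarithms are natural. "With high probability" means with probability tending to one as $k\to\infty$, and $o(1)$ terms in random quantities tend to zero in probability. Our real-number model allows exact arithmetic, elementary functions and eigendecompositions.

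### 2.1 Circulant Graphs

Put $d_S(\theta)=\sum_{s\in S}(1-\cos s\theta)$. The Laplacian of $G_S$ has eigenvalues $2d_S(\theta)$ for $\theta\in\frac{2\pi}n\mathbb Z$, in a basis that does not depend on $S$. Thus $\mathrm{err}(S,x)$ is the least $\eta$ such that
$$\Big|\sum_{s\in S}x_s(1-\cos s\theta)\Big|\le\eta\, d_S(\theta)\qquad\text{for all }\theta\in\tfrac{2\pi}n\mathbb Z\cap(0,\pi]. \tag{2}$$

Throughout, $a,a_1,\dots,a_k$ are independent and uniform on $[N]$. Conditioned on being distinct, $a_1,\dots,a_k$ form a uniformly random $k$-subset. They are distinct with probability at least $k!/k^k\ge e^{-k}$, and with probability $1-o(1)$ if $N/k^2\to\infty$.

Let $\|\varphi\|_{\mathbb T}$ be the distance from $\varphi$ to $2\pi\mathbb Z$. Summing a geometric series gives
$$|\mathbb E e^{\mathrm i a\varphi}|\le\frac{\pi}{N\|\varphi\|_{\mathbb T}}. \tag{3}$$
To handle low frequencies, define
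$$y_\theta(s)=\frac{1-\cos s\theta}{\min\{1,N^2\theta^2\}},\qquad s\in[N],\quad\theta\in(0,\pi].$$

**Lemma 2.1.** *Let $N\ge4$. Then $0\le y_\theta(s)\le2$, the map $\theta\mapsto y_\theta(s)$ is $O(N)$-Lipschitz, and $\mathbb E y_\theta(a)\ge c_0$ for an absolute constant $c_0>0$. If $\log N=o(k)$, then with high probability the averages of $y_\theta(s)$ and $e^{\mathrm is\theta}$ over $S$ are within $o(1)$ of their averages over $[N]$, uniformly in $\theta$.*

The effective resistance of an edge with generator $s$ is $\frac1n\sum_{\theta\ne0}(1-\cos s\theta)/d_S(\theta)$, summed over the $n-1$ nonzero frequencies [GZ25]. When $\log N=o(k)$, Lemma 2.1 bounds it by $4/(c_0k)$, as claimed in the introduction.

Our lower bounds use only the frequencies
$$\Theta=\{j\omega:\ j\in\mathbb Z,\ N/2\le j\le N\},\qquad \omega=\frac{2\pi}n\Big\lfloor\frac n{2N}\Big\rfloor\in\Big[\frac\pi{2N},\frac\pi N\Big].$$
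Note that $\Theta\subseteq\frac{2\pi}{n}\mathbb Z\cap[\pi/4,\pi]$ and $|\Theta|\ge N/2$. For frequencies that are $\omega$-separated modulo $2\pi$, the large sieve [MV73] states that
$$\sum_{s=1}^{N'}\Big|\sum_\theta f_\theta e^{\mathrm is\theta}\Big|^2\le(N'+2\pi/\omega)\sum_\theta|f_\theta|^2.$$
Taking $N'=lN$ gives, for every integer $l\ge1$,
$$\mathbb E\Big|\sum_{\theta\in\Theta}f_\theta e^{\mathrm ila\theta}\Big|^2\le(l+4)\sum_{\theta\in\Theta}|f_\theta|^2. \tag{4}$$

### 2.2 Rounding and Large Deviations

**Theorem 2.2 ([Spe85, LM15]).** *Let $m\ge p$ and let $v_1,\dots,v_m,w\in[-1,1]^p$. In expected polynomial time one can find $x\in\{\pm1\}^p$ with $|v_j\cdot(x-w)|=O(\sqrt{p\log(2m/p)})$ for all $j$.*

For independent uniform angles $\varphi,\varphi'$, put
$$Z_\eta=(1-\eta)(1-\cos\varphi)-(1+\eta)(1-\cos\varphi').$$
Then $\mathcal I(\eta)=-\frac12\inf_{t\ge0}\log\mathbb Ee^{tZ_\eta}$.

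**Lemma 2.3.** *The function $\mathcal I$ is a continuous increasing bijection from $[0,1)$ to $[0,\infty)$, and $\mathcal I(\eta)\sim\eta^2$ as $\eta\to0$.*

In proving Theorem 1.2 we may pass to subsequences. We therefore assume that
$$\frac{\log(N/k)}k\longrightarrow\kappa\in[0,\infty].$$
Then $(\log N)/k\to\kappa$ as well.

## 3 An Efficient Algorithm for Partitioning Random Generators

### 3.1 Constructing Signs

We need a form of Theorem 2.2 that keeps the leading constant and gives a few constraints extra accuracy.

**Lemma 3.1.** *Fix $\sigma\in(0,1]$ and $\epsilon>0$. Let $k\to\infty$ and $\ell=\log(m/k)\to\infty$. Suppose $v_1,\dots,v_m,u_1,\dots,u_r\in[-1,1]^k$, with $\|v_j\|_2^2\le\sigma^2k$ and $r\le k^{2/3}$. A randomized algorithm using $k^{O_\epsilon(1)}$ operations finds, with high probability, signs $x$ such that*
$$\max_j|v_j\cdot x|\le(\sigma+\epsilon)\sqrt{2k\ell},\qquad\max_j|u_j\cdot x|\le\epsilon\sqrt{k\ell}.$$
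*If $m$ exceeds a fixed power of $k$ depending on $\epsilon$, it simply returns independent uniform signs.*

*Proof.* Fix a small $\delta=\delta(\epsilon)\le1/4$.

Suppose first that $m>k^{1/\delta}$, so that $\log k=O(\delta\ell)$. By Hoeffding's inequality, random signs satisfy
$$|v_j\cdot x|\le\sigma\sqrt{2k\log(2mk)},\qquad |u_j\cdot x|\le\sqrt{2k\log(2k^2)}$$
for all $j$ with high probability. These bounds suffice.

Now let $m\le k^{1/\delta}$, so that $\lambda=\sigma^{-1}\sqrt{2\ell/k}=o(1)$. Add the vectors $-v_j$ to the list, and define
$$h_j(x)=\lambda v_j\cdot x-\frac{(1+4\delta)\lambda^2}2\sum_s v_{js}^2x_s^2,\qquad\Phi(x)=\sum_{j=1}^{2m}e^{h_j(x)}.$$
We walk from $x=0$, where $\Phi=2m$, in steps of length $\tau=k^{-3}$. We will maintain $\Phi\le4m$. Call row $j$ *large* if $e^{h_j}\ge m/(\delta^2k)$, so there are at most $4\delta^2k$ large rows. Call coordinate $s$ *alive* if $|x_s|\le1-\tau$.

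Suppose $k'\ge10\delta k$ coordinates are alive. On these coordinates the Hessian of $\Phi$ is $P-(1+4\delta)\Delta$, where
$$P=\sum_je^{h_j}\nabla h_j\nabla h_j^\top,\qquad\Delta=\lambda^2\,\mathrm{diag}\Big(\sum_je^{h_j}v_{js}^2\Big)_s.$$
Since $|\partial_sh_j|\le(1+2\lambda)\lambda|v_{js}|$, we have $P_{ss}\le(1+\delta)\Delta_{ss}$. Rescale the coordinates so that the nonzero entries of $\Delta$ equal $1$. Then $P$ is positive semidefinite with trace at most $(1+\delta)k'$. The Hessian therefore has at most $\frac{1+\delta}{1+4\delta}k'\le(1-\delta)k'$ positive eigenvalues.

It follows that the Hessian is nonpositive on a subspace of dimension at least $10\delta^2k>4\delta^2k+r+2$. Choose a unit vector $w$ in this subspace that is orthogonal to $x$, to $\nabla\Phi$, to every $u_j$, and to $\nabla h_j$ for every large row. Replace $x$ by $x+\tau w$.

Each step stays in the cube and adds $\tau^2$ to $\|x\|_2^2$, so there are at most $k/\tau^2$ steps. The third derivative of $e^{h_j}$ along $w$ is $O(k^{3/2})e^{h_j}$. Hence a step multiplies $\Phi$ by at most $1+O(\tau^3k^{3/2})$. The total factor is $\exp(O(k^{-1/2}))\le2$, which justifies $\Phi\le4m$.

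By concavity, $h_j$ does not increase while row $j$ is large. Otherwise it increases by at most $1$ in a step. So at the end $h_j\le\ell+O_\delta(1)$ for every $j$, and
$$|v_j\cdot x|\le\frac{\ell+O_\delta(1)}\lambda+\frac{(1+4\delta)\lambda\sigma^2k}2=(1+2\delta+o(1))\,\sigma\sqrt{2k\ell}.$$
Also $u_j\cdot x=0$ for every $j$.

Fewer than $10\delta k$ coordinates are now alive. Round them by Theorem 2.2, and round the others to the nearest sign. Every inner product changes by $O(\sqrt{\delta k\ell})$, which proves the lemma for small $\delta$. ∎

### 3.2 The Case $\log N=o(k)$

**Lemma 3.2.** *Suppose $\log N=o(k)$ and $\ell=\log(N/k)\to\infty$. For each fixed integer $A\ge8$, the algorithm of Lemma 3.1 finds, with high probability, signs with*
$$\sup_\theta\Big|\sum_{s\in S}x_se^{\mathrm is\theta}\Big|\le(1+O(1/A))\sqrt{k\ell},\qquad\mathrm{err}(S,x)\le(1+O(1/A))\sqrt{\ell/k}.$$

*Proof.* Assume that the conclusion of Lemma 2.1 holds. Consider the $A^2N$ vectors
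$$(\cos(s\theta+\varphi))_{s\in S},\qquad\theta\in\tfrac{2\pi}{AN}\mathbb Z,\quad\varphi\in\tfrac{2\pi}A\mathbb Z\pmod{2\pi}.$$
If $\|2\theta\|_{\mathbb T}\ge A/N$, then (3) and Lemma 2.1 bound the squared norm of such a vector by $(\frac12+\frac2A)k$. Use these vectors as the $v_j$, padded with zero vectors so that $m=A^2N$.

Use the other $O(A^3)$ vectors as $u_j$'s, and note that they include the all-ones vector. Also include among the $u_j$ the vectors $(y_\theta(s)/2)_{s\in S}$, for $\theta$ in a net of $(0,A/N]$ with spacing $1/(N\sqrt k)$. There are $O(A\sqrt k)$ of these. Apply Lemma 3.1 with $\epsilon=1/A$, noting that $\log(m/k)\sim\ell$.

Bernstein's inequality states that $\|T'\|_\infty\le N\|T\|_\infty$ for a trigonometric polynomial $T$ of degree at most $N$. Restricting $\theta$ to our grid therefore loses at most a factor $1-\pi/A$ in the maximum. Restricting the phase $\varphi$ loses at most a factor $\cos(\pi/A)$. This proves the first bound.

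For $\theta\in[A/N,\pi]$, the left side of (2) is at most $(1+O(1/A))\sqrt{k\ell}$, because $|\sum_s x_s|=O(\sqrt{k\ell}/A)$. In this range $d_S(\theta)\ge(1-\pi/A-o(1))k$ by (3) and Lemma 2.1.

For $\theta\le A/N$, the net and the Lipschitz bound give
$$\Big|\sum_{s\in S} x_sy_\theta(s)\Big|=O\big(\sqrt{k\ell}/A+\sqrt k\big),\qquad\sum_{s\in S}y_\theta(s)\ge c_0k/2.$$
Together the two ranges prove the second bound. ∎

If $N=O(k)$, take $A=8$ and apply Theorem 2.2 directly to all these $O(k)$ vectors. The same estimates give $\mathrm{err}(S)=O(1/\sqrt k)$.

### 3.3 The Case $k=O(\log N)$

When $\kappa>0$ the algorithm returns uniform signs, so $\sum_i x_i=o(k)$ with high probability. We may also take $S=\{a_1,\dots,a_k\}$.

**Lemma 3.3.** *Suppose $0<\kappa<\mathcal I(\eta)$, where $\eta\in(0,1)$ is fixed. Any fixed signs with $\sum_i x_i=o(k)$ satisfy $\mathrm{err}(S,x)\le\eta$ with high probability.*

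*Proof.* We show that $F(\theta)=\sum_i(x_i-\eta)y_\theta(a_i)$ is nonpositive on $(0,\pi]$. The same argument applies to $-x$.

Choose $t,\gamma>0$ with $\mathbb Ee^{tZ_\eta}\le e^{-2(\kappa+3\gamma)}$, and put $\delta=\min\{\gamma/t,\eta c_0/2\}$. Since $F$ is $O(kN)$-Lipschitz, it suffices to prove $F\le-\delta k$ on a suitable grid of $O(N)$ equally spaced points.

By (3) and uniform approximation by trigonometric polynomials, there is a constant $A\ge1$ with the following property. If $\|l\theta\|_{\mathbb T}\ge A/N$ for all $1\le l\le A$, then
$$\mathbb Ee^{t(\pm1-\eta)y_\theta(a)}\le e^\gamma\,\mathbb Ee^{t(\pm1-\eta)(1-\cos\varphi)},$$
where $\varphi$ is a uniform angle. For such $\theta$, Markov's inequality gives
$$\Pr[F(\theta)>-\delta k]\le e^{-(\kappa+\gamma-o(1))k}.$$
A union bound over the $e^{(\kappa+o(1))k}$ grid points handles all of these $\theta$.

Only $O(1)$ grid points remain. At each of them $\mathbb EF\le-\eta c_0k+o(k)$ and $\mathrm{Var}\,F=O(k)$, so Chebyshev's inequality finishes the proof. ∎

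## 4 A Lower Bound for Partitioning Random Generators

### 4.1 A Small-Ball Inequality

In the next theorem, the vectors $H_i$ absorb fluctuations of the squared coordinates. We will take $H_i=0$ for Theorem 1.3, and a second harmonic for circulant graphs.

**Theorem 4.1.** *For every $\epsilon\in(0,1)$ there is $c>0$ with the following property. Let $(X_i,H_i)$, $i\in[k]$, be independent pairs of random vectors in $[-1,1]^m$ with*
$$\mathbb EX_iX_i^\top\preceq K\,\mathrm{Id},\qquad\mathbb EH_iH_i^\top\preceq K\,\mathrm{Id}.$$
*Let $\sigma\in(0,1]$, $z\in\mathbb R^m$, and $1/c\le\ell\le\min\{ck,\log\frac m{Kk}\}$. Then the event*
$$B=\Big\{\Big\|z+\sum_iX_i\Big\|_\infty\le(\sigma-\epsilon)\sqrt{2k\ell}\ \text{ and }\ \min_j\sum_i\big(X_i(j)^2-H_i(j)\big)\ge\sigma^2k\Big\}$$
*has probability at most $e^{-ck\ell}$.*

The proof occupies the rest of this subsection, in which all implied constants are absolute. We may assume $\sigma\ge\epsilon$. Suppose for a contradiction that $\mathbb P(B)>e^{-ck\ell}$. Set
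$$\gamma=\frac\epsilon4,\qquad D=e^{\gamma\ell},\qquad M=e^{(1-2\gamma)\ell},\qquad\beta=\frac{DK}m,\qquad\lambda=\sqrt{\frac{2\log M}{\sigma^2k}}.$$
For small $c$, the hypotheses give
$$M\beta\le\frac1{Dk},\qquad\lambda\le\frac{\sqrt{2c}}\epsilon\le\frac14,\qquad\lambda^2k\ge\ell\ge\frac1c. \tag{5}$$

Extend all vectors to $J=[m]\times\{\pm\}$ by $X_i(j,\pm)=\pm X_i(j)$, $z(j,\pm)=\pm z(j)$ and $H_i(j,\pm)=H_i(j)$. Products of vectors are taken coordinatewise, and $\langle f,g\rangle$ is the *average* of $fg$ over $J$. Then $\langle1,X_i\rangle=\langle1,z\rangle=0$, and every fixed $f$ satisfies
$$\mathbb E_{\mathbb P}\langle f,X_i\rangle^2\le\frac Km\langle f,f\rangle,\qquad\mathbb E_{\mathbb P}\langle f,H_i\rangle^2\le\frac Km\langle f,f\rangle. \tag{6}$$

**Conditioning.** Let $\mathbb Q=\mathbb P(\cdot\mid B)$, and let $\mathcal F_i$ be generated by the first $i$ pairs. For the rest of the proof, $\mathbb E$ and $\mathbb E_i=\mathbb E[\cdot\mid\mathcal F_i]$ refer to $\mathbb Q$.

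Given $\mathcal F_{i-1}$, the $\mathbb Q$-law of the $i$th pair has density
$$q_i=\frac{\mathbb P(B\mid\mathcal F_i)}{\mathbb P(B\mid\mathcal F_{i-1})}$$
with respect to its original law. The product of these densities telescopes, so
$$\sum_i\mathbb E\log q_i=\log\frac1{\mathbb P(B)}\le ck\ell. \tag{7}$$
Call step $i$ *heavy* if $q_i>D$, and let $h$ count the heavy steps. Since $q\log(1/q)\le1$, we have $\mathbb E(\log q_i)_+\le\mathbb E\log q_i+1$. Therefore
$$\mathbb Eh\le\frac{ck\ell+k}{\log D}\le\frac{2ck}\gamma. \tag{8}$$

Let $Y_i=X_i\mathbf 1_{q_i\le D}$ and $Y_i'=H_i\mathbf 1_{q_i\le D}$. Put
$$b_i=\mathbb E_{i-1}Y_i,\qquad b_i'=\mathbb E_{i-1}Y_i',\qquad\xi_i=Y_i-b_i,\qquad\nu_i=\mathbb E_{i-1}\xi_i^2.$$
By (6), every $\mathcal F_{i-1}$-measurable $f$ satisfies
$$\mathbb E_{i-1}\langle f,Y_i\rangle^2\le\beta\langle f,f\rangle, \tag{9}$$
and the same holds for $Y_i'$. Taking $f=b_i$ and using Jensen's inequality gives $\langle b_i,b_i\rangle\le\beta$. Likewise $\langle b_i',b_i'\rangle\le\beta$.

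**The stopped Riesz product.** Define random functions on $J$ by $W_0=1$ and
$$A_i(j)=\mathbf 1\{W_{i-1}(j)\le M\text{ and }\langle W_{i-1},1\rangle\le2\},\qquad U_i=A_iW_{i-1},\qquad W_i=W_{i-1}+\lambda U_i\xi_i.$$
Since $|\lambda\xi_i|\le1/2$, each coordinate of $W_i$ is a positive $\mathbb Q$-martingale, and $\langle W_i,1\rangle\le3$. Also $\langle U_i,1\rangle\le2$ and $\langle U_i,U_i\rangle\le2M$. By Cauchy–Schwarz and (5),
$$\langle U_i,|b_i|\rangle\le\sqrt{2/k},\qquad\langle U_i,|b_i'|\rangle\le\sqrt{2/k}. \tag{10}$$

Our first claim says that the vectors, including the heavy ones, have little negative correlation with the weight built before them.

**Claim 4.2.** $\sum_i\mathbb E\langle W_{i-1},X_i\rangle\ge-8c\lambda k/\gamma$.

*Proof.* Fix $v\in[-1,1]^J$. The martingale $\lambda^{-1}\langle W_i-1,v\rangle$ has increments $\Delta_i=\langle U_iv,\xi_i\rangle$. By (9) and (5),
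$$|\Delta_i|\le4,\qquad\mathbb E_{i-1}\Delta_i^2\le2M\beta\le\frac2{Dk}. \tag{11}$$
Put $t=\frac14\log D$. The function $(e^u-1-u)/u^2$ is increasing, so
$$\mathbb E_{i-1}e^{-t\Delta_i}\le1+\frac{e^{4t}}{16}\,\mathbb E_{i-1}\Delta_i^2\le1+\frac1{8k}.$$
Consequently, for every fixed $v$ and every $i\le k$,
$$\mathbb E\exp\Big(-\frac t\lambda\langle W_{i-1}-1,v\rangle\Big)\le e. \tag{12}$$

Let $\mu_i$ be the original law of $X_i$. Under $\mathbb P$ this vector is independent of the past, and $\langle1,X_i\rangle=0$. Dividing by the density $q_i$ and applying (12) therefore gives
$$\mathbb E\Big[q_i^{-1}\exp\Big(-\frac t\lambda\langle W_{i-1},X_i\rangle\Big)\Big]\le\int\mathbb E\exp\Big(-\frac t\lambda\langle W_{i-1}-1,v\rangle\Big)\,d\mu_i(v)\le e.$$
Jensen's inequality yields
$$-\frac t\lambda\,\mathbb E\langle W_{i-1},X_i\rangle\le1+\mathbb E\log q_i.$$
Sum over $i$, and use (7), $c\ell\ge1$ and $t=\gamma\ell/4$. ∎

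Our second claim says that stopping the product loses almost none of the variance.

**Claim 4.3.** $\sum_i\mathbb E\langle U_i,\nu_i\rangle\ge(\sigma^2-O(\sqrt c/\epsilon))k$.

*Proof.* Define a probability measure on pairs consisting of an outcome and an index $j\in J$ by $\widetilde{\mathbb E}f=\mathbb E\langle W_k,f\rangle$. Given $j$ and $\mathcal F_{i-1}$, step $i$ now has density $1+\lambda A_i(j)\xi_i(j)$ with respect to its conditional $\mathbb Q$-law. We suppress $j$ from the notation. The sum in the claim equals $\widetilde{\mathbb E}V$, where $V=\sum_iA_i\nu_i$.

Under the new measure, $A_i\log(1+\lambda\xi_i)$ has conditional mean $A_i(\lambda^2\nu_i/2+O(\lambda^3))$. This follows from $(1+u)\log(1+u)=u+u^2/2+O(|u|^3)$. Similarly, $A_i(Y_i^2-Y_i')$ has conditional mean $A_i(\nu_i+b_i^2-b_i'+O(\lambda))$. Summing over $i$ gives
$$\log W_k=\tfrac12\lambda^2V+O(\lambda^3k)+R_1, \tag{13}$$
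$$\sum_iA_i(Y_i^2-Y_i')\le V+\sum_iA_i(|b_i|+|b_i'|)+O(\lambda k)+R_2. \tag{14}$$
Here $R_1$ and $R_2$ are sums of martingale differences of size $O(\lambda)$ and $O(1)$, respectively. Thus $\widetilde{\mathbb E}|R_1|=O(\lambda\sqrt k)$ and $\widetilde{\mathbb E}|R_2|=O(\sqrt k)$.

We bound the deficit $\sigma^2k-V$ in three cases, which cover all possibilities.

*Case 1: $W_k(j)>M$.* Since $\log M=\lambda^2\sigma^2k/2$, equation (13) bounds the deficit by $O(\lambda k)+2|R_1|/\lambda^2$. By (5), this bound has $\widetilde{\mathbb E}$-expectation $O(\lambda k+\sqrt c\,k)$.

*Case 2: $W_k(j)\le M$ and $\langle W_k,1\rangle\le2$.* Each stopping condition persists once it holds, so $A_i(j)=1$ for all $i$. The event $B$ holds almost surely, and hence the left side of (14) is at least $\sigma^2k-2h$. The deficit is at most
$$2h+\sum_iA_i(|b_i|+|b_i'|)+O(\lambda k)+|R_2|.$$
We have $\widetilde{\mathbb E}h\le3\mathbb Eh$. By (8) and (10), the displayed bound has $\widetilde{\mathbb E}$-expectation $O(ck/\gamma+\sqrt k+\lambda k)$.

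*Case 3: $\langle W_k,1\rangle>2$.* By (11) with $v=1$ and Chebyshev's inequality, this case has $\mathbb Q$-probability at most $2\lambda^2$. Its probability under the new measure is at most $6\lambda^2$, and the deficit is always at most $k$.

By (5), the three contributions total $O(k\sqrt c/\epsilon)$. ∎

*Proof of Theorem 4.1.* We have $W_k\ge0$, $\mathbb E\langle W_k,1\rangle=1$ and $\mathbb E\langle W_k,z\rangle=0$. Since $B$ holds $\mathbb Q$-almost surely and $W_i$ is a martingale,
$$(\sigma-\epsilon)\sqrt{2k\ell}\ \ge\ \mathbb E\Big\langle W_k,z+\sum_iX_i\Big\rangle=\sum_i\mathbb E\langle W_{i-1},X_i\rangle+\lambda\sum_i\mathbb E\langle U_i,\xi_iX_i\rangle.$$
Now $Y_iX_i=Y_i^2$, so
$$\mathbb E_{i-1}[\xi_iX_i]=\mathbb E_{i-1}Y_i^2-b_i\,\mathbb E_{i-1}X_i\ge\nu_i-|b_i|.$$
The two claims and (10) therefore give
$$(\sigma-\epsilon)\sqrt{2k\ell}\ge\lambda k\big(\sigma^2-O(\sqrt c/\epsilon)\big).$$
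As $\lambda k=\sigma^{-1}\sqrt{1-\epsilon/2}\,\sqrt{2k\ell}$ and $\sigma\ge\epsilon$, we obtain
$$\sigma-\epsilon\ge\sigma-\epsilon/2-O(\sqrt c/\epsilon^2).$$
This is false when $c$ is a sufficiently small multiple of $\epsilon^6$. ∎

### 4.2 The Case $\log N=o(k)$

**Lemma 4.4.** *For every $\epsilon\in(0,1)$ there is $c>0$ such that, if $1/c\le\ell\le\min\{ck,\log\frac N{10k}\}$, then every $z\in\mathbb R^\Theta$ satisfies*
$$\Pr_S\Big[\exists x\in\{\pm1\}^S:\ \max_{\theta\in\Theta}\Big|z(\theta)+\sum_{s\in S}x_s\cos s\theta\Big|\le(1-\epsilon)\sqrt{k\ell}\Big]\le e^{-ck\ell}.$$

*Proof.* Fix $x\in\{\pm1\}^k$. Put $X_i(\theta)=x_i\cos a_i\theta$ and $H_i(\theta)=\frac12\cos2a_i\theta$ for $\theta\in\Theta$. Then $X_i^2-H_i=\frac12$ identically, and (4) allows $K=5$. Apply Theorem 4.1 with $\sigma=1/\sqrt2$ and accuracy $\epsilon/\sqrt2$.

The union bound over $x$ costs a factor $2^k$. Conditioning on the $a_i$ being distinct costs at most $e^k$. Both factors are absorbed by decreasing $c$. ∎

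Suppose $\kappa=0$ and $N/k\to\infty$. Apply Lemma 4.4 with $\ell=\log(N/(10k))$ to each of the constant vectors $z=-k,\dots,k$. With high probability, every signing has some $\theta\in\Theta$ at which the left side of (2) exceeds $(1-\epsilon)\sqrt{k\ell}$. By (3) and Lemma 2.1, $d_S(\theta)=(1+o(1))k$ throughout $\Theta$. Since $\epsilon$ is arbitrary,
$$\mathrm{err}(S)\ge(1-o(1))\sqrt{\log(N/k)/k}. \tag{15}$$

### 4.3 The Case $k=O(\log N)$

**Lemma 4.5.** *If $\eta\in(0,1)$ is fixed and $\mathcal I(\eta)<\kappa\le\infty$, then $\mathrm{err}(S)>\eta$ with high probability.*

*Proof.* We may take $S=\{a_1,\dots,a_k\}$. We show that, except with probability $O(e^{-2k})$, some $\theta\in\Theta$ satisfies
$$\sum_{i=1}^k((-1)^i-\eta)(1-\cos a_i\theta)>0. \tag{16}$$
After a global sign change and a permutation of indices, any signing satisfies $x_i\ge(-1)^i$ for all $i$. A union bound over the $2^k$ signings then proves the lemma.

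*Good words.* Fix $\gamma>0$ with $\mathcal I(\eta)+3\gamma<\kappa$. The Cramér rate function of $Z_\eta$ equals $2\mathcal I(\eta)$ at $0$. It is continuous there, because $0$ is interior to the support. By Cramér's theorem there is $\delta>0$ such that, for large even $b$ and independent uniform angles $\varphi_i$,
$$\Pr\Big[\sum_{i=1}^b((-1)^i-\eta)(1-\cos\varphi_i)\ge2\delta b\Big]\ge e^{-(\mathcal I(\eta)+\gamma)b}.$$
Divide the circle into $q=\lceil4\pi/\delta\rceil$ equal arcs. Call a word $w\in[q]^b$ *good* if this sum is at least $\delta b$ whenever each $\varphi_i$ lies in arc $w_i$. Moving an angle within its arc changes its term by at most $\delta$. So the proportion of good words is at least $e^{-(\mathcal I(\eta)+\gamma)b}$.

*Splitting.* Say that $a$ *splits* a nonempty set $E\subseteq\Theta$ if each arc contains $a\theta$ for at least $e^{-\gamma}|E|/q$ elements $\theta\in E$. By the Erdős–Turán inequality, there is $A=A(q,\gamma)$ such that $a$ splits $E$ unless
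$$\Big|\sum_{\theta\in E}e^{\mathrm ila\theta}\Big|\ge|E|/A\quad\text{for some }1\le l\le A.$$
By (4) and Markov's inequality, $a$ fails to split $E$ with probability at most $C/|E|$, where $C=C(q,\gamma)$.

*Blocks.* Take a large constant $T$ and form $T$ consecutive blocks of length $b=2\lfloor k/(2T)\rfloor$. Fewer than $2T$ indices are left over. We process the blocks in order, starting from $E=\Theta$ and maintaining $|E|\ge e^{\gamma k}$.

For a word $w$ of length at most $b$, let $E_w$ consist of those $\theta\in E$ whose first $|w|$ angles $a_i\theta$ in the current block lie in the arcs listed by $w$. The block *succeeds* if every $E_w$ with $|w|<b$ is split by the element in position $|w|+1$ of the block.

Until the first failure to split, these sets have size at least $|E|(e^\gamma q)^{-b}$. There are at most $q^b$ of them. Conditionally on the earlier blocks, the current block therefore fails with probability at most
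$$Cq^b(e^\gamma q)^be^{-\gamma k}\le e^{-\gamma k/2},$$
provided $T$ and then $k$ are large.

After a success, replace $E$ by the union of $E_w$ over all good words. This keeps at least a fraction $e^{-(\mathcal I(\eta)+2\gamma)b}$ of $E$. After a failure, leave $E$ unchanged. Since $|\Theta|\ge e^{(\mathcal I(\eta)+3\gamma)k}$, the bound $|E|\ge e^{\gamma k}$ is maintained.

Let $r=\lceil4/\gamma\rceil$. The probability that at least $r$ blocks fail is at most $2^Te^{-2k}$. Otherwise, for any $\theta$ in the final set $E$, the left side of (16) is at least
$$(T-r)\delta b-4rb-8T.$$
This is positive when $T$ and then $k$ are large. ∎

*Proof of Theorem 1.2.* Suppose $N/k\to\infty$. If $\kappa=0$, parts 1 and 2 follow from Lemma 3.2, inequality (15) and $\Psi(u)\sim\sqrt u$. If $0<\kappa<\infty$, they follow from Lemmas 3.3 and 4.5. If $\kappa=\infty$, they follow from Lemma 4.5, since every signing has error at most $1$.

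The upper bound in part 3 was proved in Section 3.2. For the lower bound we use the Frobenius norm, as in [GZ25]. We have $\|L_{G_+}-L_{G_-}\|_F^2\ge2kn$ and $\|L_{G_S}\|\le4k$, so $\mathrm{err}(S)\ge\sqrt{2k}/(4k)$. ∎

## 5 Generalizations and Applications

*Proof of Theorem 1.3.* Since $\log m=o(k)$, Hoeffding's inequality gives $\sum_iX_i(j)^2=(\sigma^2+o(1))k$ for all $j$ with high probability. Lemma 3.1 then gives the upper bound.

For the lower bound, fix $x$ and a small $\epsilon>0$. Apply Theorem 4.1 to the vectors $x_iX_i$, with $H_i=0$, $z=0$, $K=1$, $\ell=\log(m/k)$, and $\sigma-\epsilon$ in place of $\sigma$. Since $2^ke^{-ck\ell}\to0$, a union bound over $x$ finishes the proof. ∎

*Proof of Theorem 1.4.* The upper bound is contained in Lemma 3.2. For the lower bound, take real parts and apply Lemma 4.4 with $z=0$ and $\ell=\log(N/(10k))$. ∎

The last proof uses the full exponent $k\ell$ in Lemma 4.4. Counting arguments of this kind were used for general graphs in [ACK+16, CKST19].

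*Proof of Theorem 1.5.* Put
$$N=\lfloor(n-1)/2\rfloor,\qquad\ell=\tfrac12\log(\epsilon^2n),\qquad k=\lfloor\ell/(64\epsilon^2)\rfloor.$$
Taking $c_1$ small makes $\ell$ and $k/\ell$ as large as we need. It also gives $N/(10k)\ge e^\ell$ and $n/k\le e^{3\ell}$. Lemma 4.4 with accuracy $1/2$ then gives an absolute $c>0$ such that every fixed $f\in\mathbb R^\Theta$ satisfies
$$\Pr_S\Big[\max_{\theta\in\Theta}|d_S(\theta)-f(\theta)|\le\tfrac12\sqrt{k\ell}\Big]\le e^{-ck\ell}. \tag{17}$$

An approximation of $d_S$ within a factor $1\pm\epsilon$ has additive error at most $2\epsilon k\le\frac14\sqrt{k\ell}$. By (17), one codeword can serve at most a fraction $e^{-ck\ell}$ of the sets $S$. Hence $\Omega(k\ell)$ bits are needed, which proves part 1.

For part 2, fix a small absolute $\delta>0$. Suppose $H$ approximates $G_S$ and has at most $\delta k$ generators. Write its eigenvalues as $2\sum_sw_s(1-\cos s\theta)$, where $w\ge0$ has at most $\delta k$ nonzero entries. Comparing traces gives $\sum_sw_s\le2k$.

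By Theorem 2.2, we can round the nonzero weights to nonnegative integers, moving each by at most $1$, so that $\sum_sw_s(1-\cos s\theta)$ changes on $\Theta$ by at most
$$O\big(\sqrt{\delta k\log(2n/(\delta k))}\big)=O(\sqrt{\delta k\ell})\le\tfrac14\sqrt{k\ell}.$$
The rounded weights sum to at most $3k$. There are $e^{O(\delta k\ell)}$ choices for their support and at most $2^{4k}$ choices for their values. For small $\delta$ and large $\ell$, this gives at most $e^{ck\ell/2}$ possibilities. By (17), the probability that $G_S$ admits such an $H$ is at most $e^{-ck\ell/2}<1$. ∎

## A Missing Proofs in Section 2

*Proof of Lemma 2.1.* For $\theta\le1/N$ we have $y_\theta(s)=(s/N)^2g(s\theta)$, where $g(u)=(1-\cos u)/u^2$ is smooth and lies in $[0.4,0.5]$ on $[0,1]$. For $\theta\ge1/N$ we have $y_\theta(s)=1-\cos s\theta$. These formulas give the range and the Lipschitz bound, and also the lower bound on the mean for $\theta\le1/N$.

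If $1/N\le\theta\le2\pi/N$, then every $s\in[N/4,N/2]$ has $s\theta\in[1/4,\pi]$, so the mean is again bounded below. If $\theta\ge2\pi/N$, the mean is at least $1/2$ by (3).

Finally, apply Hoeffding's inequality for sampling without replacement on a grid of spacing $1/(kN)$. This grid has $e^{o(k)}$ points, so all deviations on it are $o(1)$ with high probability. The Lipschitz bounds extend the estimate to every $\theta$. ∎

*Proof of Lemma 2.3.* For $\eta\in[0,1)$, the variable $Z_\eta$ has mean $-2\eta$ and is positive with positive probability. Hence $\inf_{t\ge0}\mathbb Ee^{tZ_\eta}$ is attained at a point that is bounded locally uniformly in $\eta$, and that is positive when $\eta>0$. It follows that $\mathcal I$ is finite and continuous, with $\mathcal I(0)=0$ and $\mathcal I(\eta)>0$ for $\eta>0$. It is strictly increasing because $Z_\eta$ is almost surely strictly decreasing in $\eta$.

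For every fixed $t$,
$$\liminf_{\eta\to1}\mathcal I(\eta)\ge-\tfrac12\log\mathbb Ee^{-2t(1-\cos\varphi)},$$
and the right side tends to infinity with $t$.

Since $\log I_0(t)=t^2/4+O(t^4)$, the concave function of $t$ in the definition of $\mathcal I$ equals $t\eta-(1+\eta^2)t^2/4+O(t^4)$. As $\eta\to0$, its maximum is therefore $(1+o(1))\eta^2$. ∎
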